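# An Almost-Linear Time Algorithm for Certifying Optimal Matchings and for Undirected Shortest Paths with Negative Integer Lengths

Claude

*Autonomous unpublished manuscript*

We study the problem of recovering an optimal dual solution from a minimum-cost perfect matching in a general graph. For $n$ vertices, $m$ edges and integer costs of magnitude at most $C$, we give a randomized algorithm with expected running time $m^{1+o(1)}\log^2 C$. If the given perfect matching is not optimal, an improving circuit is found within the same bound. As a consequence, single-source shortest simple paths in an undirected graph with integer lengths and no negative circuit can be found within this bound. To our knowledge, all earlier bounds for these problems are those of weighted matching, such as $O(m\sqrt n\log(nC))$. We first develop a parametric version of the blossom algorithm and then combine it with a random decomposition based on the coboundary characterization. Finally, we show that postoptimality analysis can start from the matching alone.

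## I. INTRODUCTION

Let $G=(V,E)$ be an undirected graph with edge costs $c$ and a perfect matching $M$. We write $v'$ for the mate of $v$ and call the edges outside $M$ *free*. The *length* of an alternating path or circuit $P$ is

$$c(P)=\sum_{e\in P\setminus M}c_e-\sum_{e\in P\cap M}c_e .$$

We use the same notation for every vector on $E$. We call $c$ *conservative* if no alternating circuit has negative length, that is, if $M$ has minimum cost.

Ball and Derigs [1] interpret an iteration of Edmonds' algorithm [6] as a Dijkstra-like search for a shortest augmenting path. They use two such searches to reoptimize after a cost change at a vertex. Both procedures need a dual solution. We ask how quickly one can be found when only $M$ is known.

For bipartite graphs this is the directed shortest path problem with negative lengths, which Bernstein, Nanongkai, and Wulff-Nilsen [3] solve in nearly linear time. For general graphs it contains the undirected shortest path problem with negative lengths, whose structure was described by Sebő [19] and by Gabow and Sankowski [8]. The algorithms known to us are weighted matching algorithms. They take time $O(n(m+n\log n))$ [7] or, up to logarithmic factors, $m\sqrt n\log C$ [5, 8, 9] or $Cn^\omega$ [4, 8]. The recent fast algorithms for cardinality matching [14, 17] concern the unweighted problem, and we do not use them.

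Our main result, Theorem 2, recovers the dual solution for integer costs in expected time

$$m\cdot 2^{O(\log^{2/3}n\,\log\log n)}\log^2C. \tag{1}$$

We do not claim this bound for finding an optimal matching from scratch.

Section II shows how to start a search from an arbitrary dual solution. Section III gives a counterpart for blossoms of the parametric shortest path algorithms of [12, 20]. Sections IV and V contain the main algorithm, and Sections VI and VII give its consequences.

The plan of scaling the costs, cutting at random, solving the pieces and restoring the cut comes from [3]. That algorithm uses the fact that a piece of small diameter has no very negative path. The proof of this fact fails here, because two alternating paths need not combine into an alternating circuit. In its place we prove that, once bottlenecks have been removed, a very negative path yields a dual solution whose odd sets divide the problem evenly (Lemma 7).

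The input graph is simple, $C\ge2$, and $n$ is assumed large. Subproblems may have parallel edges. The symbols $V,E$ refer to the current subproblem and $n,m$ to the input. Arithmetic on $O(\log nC)$ bits takes unit time. The notation $\tilde O$ hides powers of $\log n$ and one factor $\log C$. "With high probability" means with probability $1-n^{-a}$ for any desired constant $a$.

## II. GENERAL FRAMEWORK FOR DUAL SOLUTIONS

Unless qualified, a *path* or *subpath* is simple and alternating, and its first and last edges are in $M$. For a number $t$, the vector $c+t$ is obtained by adding $t$ to every free edge.

A *certificate* $\pi=(y,z)$ for $c$ consists of vertex values $y_v$ and values $z_S\ge0$ on a laminar family of sets, each left by at most one edge of $M$. Put

$$Y_v=y_v+\sum_{S\ni v}z_S,\qquad h(u,v)=\sum_{S\ni u,v}z_S,\qquad \rho(u,v)=Y_u+Y_v-2h(u,v).$$

We require $c_{uv}\ge\rho(u,v)$ on $E$, with equality on $M$. Dropping the even sets gives an optimal dual solution for the coboundary characterization (DII in [1]). The edge of $M$ leaving an odd set $S$ is its *base edge*, and the end of that edge in $S$ is its *base*. We call $\pi$ *$X$-bounded* if $|y_v|+\sum_{S\ni v}z_S\le X$ for all $v$.

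A certificate remains valid when free edges become more expensive. We use three further operations.

- *Centering* complements all sets with more than $|V|/2$ vertices. It preserves laminarity and $\rho$, and preserves boundedness up to a constant factor.
- *Restriction* to a union of edges of $M$ intersects every set with that union. It preserves $\rho$.
- *Shifting* by a vector $x$ subtracts $x_v$ from $y_v$ and $x_u+x_v$ from $c_{uv}$. It preserves circuit lengths, and preserves $c(P)+\rho(u,v)$ for a path $P$ with ends $u,v$.

Let $\nu_S(P)$ be the number of ends of $P$ in $S$, plus the number of its free edges leaving $S$, minus the number of its matching edges leaving $S$. This number is even and at least $-1$, hence nonnegative. Summing the dual constraints gives

$$c(P)\ \ge\ -Y_u-Y_v+\sum_S z_S\,\nu_S(P). \tag{2}$$

We have $\nu_S(P)\ge2$ if $P$ meets $S$ and does not use a base edge of $S$. If $S$ contains an end of $P$, then $\nu_S(P)=0$ only when $P$ crosses the boundary of $S$ exactly once, by the base edge. In particular $c(P)+\rho(u,v)\ge0$.

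An *inner path* of an odd set $S$ is an even alternating path in $G[S]$ from the base $s$ to a vertex $x$. Prefixing the base edge and applying (2) shows that

$$\text{an inner path from } s \text{ to } x \text{ has length at least } Y_s-Y_x. \tag{3}$$

Now add a *root* $o$, joined by a free edge to every vertex. A *blossom system* is a laminar family of *blossoms* that includes $V+o$. Each blossom has an odd circuit through its children $C_0,\dots,C_{2q}$, which are its maximal smaller blossoms and its remaining vertices. The edges $C_1C_2,C_3C_4,\dots$ of all these circuits together form $M$. The base of a blossom is that of $C_0$.

The system determines in the usual way a perfect matching $M_v$ of $V+o-v$, with $M_o=M$, and an even alternating path $P_v=M\oplus M_v$ from $o$ to $v$. These paths have the following standard properties.

**(P1)** If $v$ is in a blossom with base $s$, then $P_v$ is $P_s$ followed by an inner path. A blossom containing neither $o$ nor $v$ is met by $P_v$ in one inner path or not at all. A blossom containing $o$ is left at most once.

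**(P2)** Let $w$ be the base of $C_p$, $p\neq0$. Let $ux$ be the free circuit edge with $x$ in the child containing $w'$. Then $P_w$ consists of $P_u$, the edge $ux$, the reversed part of $P_x$ after $w'$, and $w'w$.

**(P3)** For this $w$ and for $x\in C_r$, the path $P_w$ is a prefix of $P_x$ exactly when $r\ge p$ and both are even, or $r\le p$ and both are odd.

Put $d(v)=c(P_v)$. Borrowing a term from [15], we call $\theta(uv)=c_{uv}+d(u)+d(v)$ the *tenacity* of $uv$. The multiset $M_u+M_v+uv$ is the same for all circuit edges $uv$ of a blossom $S$, so these edges have a common tenacity $\theta(S)$. The system is *optimal* if

- $\theta(S)\le\theta(S^*)$ for the parent $S^*$ of every blossom $S$, and
- $\theta(e)\ge\theta(S_e)$ for every edge $e$, where $S_e$ is the smallest blossom containing $e$.

Then $M_v$ minimizes total tenacity, since it uses only circuit edges and has as many edges as possible inside every blossom. Hence $M_v$ minimizes cost and $P_v$ is a shortest alternating path. This description of blossoms is known [4, 8, 9].

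An optimal system gives the *canonical certificate*

$$y_v=\tfrac12\theta(S_v)-d(v),\qquad z_{S-o}=\tfrac12\big(\theta(S^*)-\theta(S)\big), \tag{4}$$

where $S_v$ is the smallest blossom containing $v$. Every circuit contains an edge of $M$. The canonical certificate is therefore $O(X)$-bounded whenever $|d|\le X$ and $|c_e|\le X$ on $M$.

The optimality conditions are linear inequalities with integer coefficients of magnitude at most 3. So if $c$ is integer and $\|\xi\|_1<1/4$, a system optimal for $c+\xi$ is optimal for $c$. We refer to this as *rounding*.

**Lemma 1.** Given any certificate and any costs on the root edges, a deterministic procedure SEARCH finds an optimal blossom system in $\tilde O(|E|)$ time.

*Proof.* Call a certificate *structured* if its sets are nested odd circuits of tight edges, as in the blossom algorithm. From a structured certificate, one search of that algorithm takes $O(|E|\log|V|)$ time [1, 10]. The search from $o$ finds no augmenting path. Since $o$ is adjacent to every vertex, it ends with $V+o$ shrunk. Tightness makes $Y_v+d(v)$ constant, and dual feasibility then says that the system is optimal.

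It remains to make a certificate structured. As in [9], we replace an odd set by searching inside it. Center the certificate and drop its even sets. For each maximal set $S$, with base $s$, recursively find a structured certificate for $G[S-s]$. Add an artificial edge $sv$ of cost $Y_s+Y_v$ for each $v\in S-s$. Search from $s$ in $G[S]$, starting with a very negative dual value at $s$. Write $\hat Y$ for the new values. During the search $\hat Y_s$ increases, and we stop as soon as it reaches $Y_s$. If $S$ is shrunk earlier, we raise its set value until this happens.

By (2), inequality (3) also holds for inner paths that begin with an artificial edge. A vertex $v$ in a blossom with $s$ has a tight inner path, of length $\hat Y_s-\hat Y_v$. Hence

$$\hat Y_v\le Y_v-(Y_s-\hat Y_s).$$

So while $\hat Y_s<Y_s$, no artificial edge inside a blossom is tight, and none lies on a circuit. At the stop, $\hat Y_v\le Y_v$ for these vertices. For the other vertices of $S$, the same inequality is the feasibility of $sv$.

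The certificates for the maximal sets can therefore be combined, with the old values kept at vertices in no set. The recursion has depth $O(\log|V|)$. ∎

## III. A PARAMETRIC BLOSSOM ALGORITHM

Let $c$ and $a$ be conservative integer vectors with $0\le a\le2$. Both are zero on the root edges. We maintain an optimal system for $c+\xi+\lambda a$ as $\lambda$ decreases to zero.

On every free edge, including root edges, $\xi$ is drawn independently from a sufficiently large polynomial number of equally spaced positive values, with $\|\xi\|_1<1/4$. Thus $M$ is the unique optimal matching throughout. The *slope* of a function of $\lambda$ is its coefficient of $\lambda$.

An *ear* is the circuit of a blossom, or a single edge on no such circuit. Two ears are *tied* if their tenacities are equal. The next argument is a form of isolation [16].

**Proposition 1.** With high probability, for every $\lambda$ and every system optimal at $\lambda$, at most one pair of ears is tied, and their slopes differ.

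*Proof.* Order the ears with smaller blossoms first and single edges last. As a linear form in the costs, the tenacity of an ear has odd coefficients on its own edges and even coefficients on later ears. Every ear has a free edge. So these forms are linearly independent, even when restricted to the free edges.

A violation therefore gives, after elimination of $\lambda$, a linear equation in $c+\xi$ with a nonzero coefficient on some free edge $f$. Fix $\xi$ off $f$. Each $P_v$ is cheapest among the paths to $v$ with the same slope and the same use of $f$. The equation in $\xi_f$ is thus determined by at most four edges and by these two data for each of their ends. This excludes polynomially many values of $\xi_f$, and a union bound over $f$ finishes the proof. ∎

Suppose that the system is optimal at $\lambda$ but not just below it. Then the circuit $E_1$ of a blossom $S$ is tied with an ear $E_2$ of larger slope. Either $E_2$ is the circuit of the parent $S^*$, or it is a single edge $e$ with $S_e=S$. In the second case put $S^*=S$.

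If $E_2$ meets $S$ in only one child, we exchange the order in which the two circuits are shrunk. No ear and no $P_v$ changes. We store only the ears and the paths, so these *trivial* events need no work.

Otherwise $E_2$ joins two different children of $S$. They divide $E_1$ into an even path $E_0$ and an odd path. We perform a *pivot*: $E_2\cup E_0$ becomes the inner circuit and $E_1\setminus E_0$ becomes the outer ear. Call a child on $E_0$ *odd* if its distance from the ends of $E_0$ is odd. Let $Z$ be the set of $v$ such that the vertex of $S^*$ left unmatched inside $S^*$ by $M_v$ lies in an odd child.

With the children contracted, $E_0$, $E_1\setminus E_0$ and $E_2$ are three paths with common ends. Deleting any node other than an odd child leaves a unique perfect matching. Hence $M_v$ changes only for $v\in Z$.

Every edge of $E_0$ has exactly one end in an odd child, and its tenacity changes from that of $E_1$ to that of $E_2$. So for $v\in Z$ the cost of $M_v$ changes by $\theta(E_2)-\theta(E_1)$. This is zero at the present $\lambda$ and has positive slope. Uniqueness of $M$ gives $o\notin Z$. The new system is optimal just below $\lambda$.

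Pivots can be detected without following the trivial events. Consider the conditions

$$\theta(ux)\ge\theta(ww')\quad\text{for every edge } ux \text{ and vertex } w \text{ such that } P_w \text{ is a prefix of } P_x \text{ but not of } P_u. \tag{5}$$

**Lemma 2.** An optimal system satisfies (5). If a pivot is due at $\lambda$, then (5) fails just below $\lambda$ for some $ux\in E_2$ and $ww'\in E_1$.

*Proof.* By (P1), $P_u$ and $P_x$ agree up to the base of $S_{ux}$. Hence $ww'$ lies inside $S_{ux}$, which proves the first claim.

For the second, suppose first that $S$ is a child of $S^*$ other than the base child. Take the free edge $ux$ of $E_2$ with $x\in S$, and let $w$ be the base of the child of $S$ containing $x$. That child is not $C_0$, and $P_u$ avoids $S$.

In the remaining cases let $x,\bar x$ be the vertices at which $E_2$ meets $S$. Name them so that the base $w$ of the child containing $x$ has a path $P_w$ with at least as many edges as that of the other base. By (P3), $P_w$ is not a prefix of $P_{\bar x}$. If $ux$ is the edge of $E_2$ at $x$, then $P_u$ is $P_{\bar x}$ followed by no further vertex of $S$.

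In both cases (5) applies to $ux$ and $ww'$. ∎

**Theorem 1.** Given a certificate for $c+\lambda_0a$, the system can be maintained from $\lambda_0$ down to $0$, with high probability, after $\tilde O(|E|)$ initial work. A pivot takes amortized time $\tilde O(\sum_{v\in Z}\deg v)$. It increases $a(P_v)$ for every $v\in Z$ and changes no other $P_v$.

*Proof.* Store the ears in balanced trees. Store the $P_v$ in persistent balanced trees with reversal flags, partial sums and fingerprints [13]. Splitting, reversal, concatenation, prefix tests and lexicographic comparisons take polylogarithmic time. The initial paths are built bottom-up by (P1) and (P2), composing inner paths along the blossom tree with path compression.

*Finding a pivot.* In lexicographic order, the paths with prefix $P_w$ form an interval. Represent each orientation of an edge $ux$ by the point $(P_x,P_u)$. Represent $w$ by the two rectangles whose first coordinate is inside this interval and whose second is outside. Then (5) compares each point with the rectangles containing it.

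Give every point coordinate and rectangle side its own token in an ordered list. Order-preserving labels of $O(\log n)$ bits can be maintained with $O(\log n)$ amortized relabelings [2]. A point lies in $O(\log^2n)$ dyadic boxes, and a rectangle is a union of $O(\log^2n)$ of them.

For each box, maintain the lower envelope of the tenacities of its points and the upper envelope for its rectangles, as functions of $\lambda$. Insertions and deletions of lines take polylogarithmic time [18]. The first envelope is concave and the second is convex, so binary search finds their next crossing. A priority queue over the boxes gives the next pivot and its two ears.

*Changing the ears.* By (P3), binary search along a circuit finds the child containing a given vertex. This locates $S$ on $E_2$ and then $E_0$ on $E_1$. A constant number of list operations produces the new ears.

*Listing $Z$.* Begin with the odd children of $E_0$. The vertices of a child are found by following edges of tenacity below that of its circuit. Suppose a listed vertex is an end of an edge on a circuit of higher tenacity. Then every second child of that circuit belongs to $Z$, namely those children whose matchings $M_v$ use that edge. All of $Z$ arises in this way.

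We process these circuits in order of increasing tenacity. On each we take the affected children of even index in increasing order, and those of odd index in decreasing order. Then (P2) gives the new path to each base, and (P1) extends it to the rest of the child.

Finally we replace the points of the edges at $Z$ and the rectangles of the vertices of $Z$ and their mates. All other tokens keep their relative order. ∎

## IV. DECOMPOSITION PROCEDURES

A *subproblem* $I$ consists of $G$, $M$, integer costs $c$, integer *surcharges* $b\ge0$ on the free edges, and integer vertex weights $\beta\ge0$ with $b_{uv}\le\beta_u+\beta_v$. We require $c-2b$ to be conservative. We write $c^+=c+b$ and call $N=\beta(V)$ the *mass*. Every path has $b(P)\le N$. We are given a certificate for $c^+$ and wish to remove the surcharges.

Put

$$K=2^{\lceil\log^{2/3}n\rceil},\qquad q=\lceil\log^3n\rceil,\qquad \gamma=1/(2q^2).$$

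Every call has a *rank* $(i,j,k)$, where $N\le K^i\le n^4$, $j\le i+1$ and $0\le k<\Lambda$. Here $\Lambda$ is a sufficiently large multiple of $q^2\log n$. The rank determines

$$\kappa=K^j+kK^{j-2}\le2K^j,\qquad \kappa'=K^{j-3},\qquad R=K^{\max(j-7,0)},$$

and an integer *tolerance* $t$, which is specified in Section V. Unless another rank is named, a call made from rank $(i,j,k)$ has rank $(i,j,k+1)$, and $t'$ denotes its tolerance.

A *witness* is a path with $(c-b)(P)\le-\kappa$. A *witness relative to $\pi$* is a path with $(c-b)(P)+\rho(u,v)\le-\kappa$.

A subproblem is *flat* if $c^+(P)\ge0$ for all paths and $c_e\ge-3R$ on $M$. In a flat subproblem, $c_e\le0$ on $M$ and $c^+_e\ge-6R$ on free edges. Also, shortening a path at one end increases its $c^+$-length by at most $3R$.

There are two mutually recursive procedures. Each receives a certificate $\pi$ for $c^+$.

- REDUCE$(I,\pi)$ returns a certificate for $c+t$ or a witness relative to $\pi$.
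- FLAT$(I,\pi)$, for flat $I$, returns a certificate for $c+t$ or a witness.

Both first solve the problem under a large random penalty. The following procedure, RELEASE, removes the penalty.

**Lemma 3.** Fix a subproblem. Let $a$ be a random conservative integer vector with $0\le a\le2$ that vanishes on free edges with $c_e^+<-6R$. Suppose that every path satisfies $a(P)\ge-2$ and

$$\mathbf E\,a(P)=O\big((\kappa+c^+(P))/R\big). \tag{6}$$

From a certificate for $c+\lambda_0a$ we can find a certificate for $c$, or a witness, in expected time $\tilde O(|E|\kappa/R)$.

*Proof.* Run the algorithm of Theorem 1, counting $\sum_{v\in Z}\deg v$ as the work of a pivot. After every $|E|$ units of work, choose $v$ with probability proportional to $\deg(v)(a(P_v)+2)$ and scan $P_v$ for a subpath that is a witness. If $\lambda$ reaches zero, round and return the canonical certificate.

Call a path *clean* if no subpath is a witness. Let $P^*_v$ be a clean path ending at $v$ that is shortest under $c+\xi$, counting its root edge. We may assume that one exists, since otherwise the edge $v'v$ is a witness. It does not depend on $a$. If $\lambda>0$ and $P_v$ is clean, optimality of $P_v$ gives $a(P_v)\le a(P_v^*)$.

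Put $H=\sum_v\deg(v)(a(P^*_v)+2)$. The work done so far is at most $\sum_v\deg(v)(a(P_v)+2)$. Once it exceeds $2H$, each scan therefore succeeds with probability at least $1/2$. So it suffices to show that $\mathbf E\,a(P_v^*)=O(\kappa/R+\log n)$.

Let $f_1,\dots,f_r$ be the free edges of $P_v^*$ with $c^+\ge-6R$, in order. Let $P^p$ be the part before $f_p$. Put $x_p=b(P^p)$ and $x_{r+1}=b(P^*_v)$. The part after $f_p$ is also clean, so minimality and integrality give

$$c(P^p)\le-c_{f_p}\le6R+x_{p+1}-x_p .$$

Cleanness gives $x_p<\kappa+c(P^p)$. Hence $x_{p+1}>2x_p-\kappa-6R$. Since $x_p\le N$, only $O(\log n)$ indices have $x_{p+1}>2(\kappa+6R)$.

For the last of the other indices, if there is one, $c^+(P^p)\le 6R+x_{p+1}=O(\kappa)$, and (6) applies to $P^p$. The rest of $P_v^*$ contributes at most $O(\log n)$ to $a(P^*_v)$. ∎

The next procedure receives a family $\mathcal S$ of disjoint sets of a certificate $\pi$. The *interior* of a set is the set without its base, or the whole set if it is even.

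**CONTRACT$(\pi,\mathcal S)$**

1. Apply REDUCE to every interior, with the restriction of $\pi$.
2. For each odd $S\in\mathcal S$ and each $x\in S$, find the shortest inner path lengths $g_x$ and $g_x^+$ under $c+t'$ and $c^++t'$. Use SEARCH with the base as root, supplying missing root edges at a prohibitive cost.
3. Form the *outer subproblem* by deleting the interiors. An edge leaving an odd $S$ at $x$ is attached to the base instead. Its cost increases by $g_x$ and its surcharge by $g^+_x-g_x$. The base receives weight $\beta(S)$. Edges at even sets, or at vertices with no inner path, are deleted.
4. Solve the outer subproblem with tolerance $t'$, by a method that the caller specifies.
5. Let $a_e$ be the number of sets of $\mathcal S$ that $e$ leaves. Combine the certificates into one for $c+t'+\lambda_0a$, and apply RELEASE with costs $c+t'$.

Paths and circuits of the outer subproblem lift to $G$ through the inner paths that define $g$. The difference $g_x^+-g_x$ is nonnegative and at most the surcharge on that inner path, which is at most $\beta(S-x)$. Thus the outer subproblem is a valid subproblem of mass at most $N$, and its witnesses lift to witnesses. By (3), the restriction of $\pi$ is a certificate for its surcharged costs.

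For step 5, let $\bar y$ be the outer vertex values. On an even set use its own certificate. On an odd set $S$ with base $s$, use (4) with the root retained in the sets, and put $z_S=\bar y_s+\lambda_0-\theta(S)/2$. If $S=\{s\}$, simply add $\lambda_0$ to $\bar y_s$. The values inside $S$ that involve $x$ then sum to $\bar y_s+\lambda_0-g_x$. Enlarge each outer set containing $s$ to contain $S$. The result is a certificate when the prohibitive costs, and then $\lambda_0$, are large enough.

The vector $a$ is conservative, and $-2\le a(P)\le\sum_{S\in\mathcal S}\nu_S(P)$. By (2), condition (6) holds provided that

$$\Pr[S\in\mathcal S]=O(z_S/R)\ \text{ for all } S,\qquad Y_v\le O(\kappa)\ \text{ for all } v. \tag{7}$$

**REDUCE$(I,\pi)$**

1. If $N=0$, return $\pi$.
2. Center $\pi$ and shift by $\lceil Y\rceil$.
3. Choose $\tau$ uniformly in $[0,R/2]$. Let $\mathcal S$ consist of the maximal sets $S$ with $\sum_{S'\supseteq S}z_{S'}>\tau$.
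4. Apply CONTRACT$(\pi,\mathcal S)$, solving the outer subproblem by FLAT. Undo the shift.

**Lemma 4.** In REDUCE, the outer subproblem is flat, Lemma 3 applies, and every witness found gives a witness relative to $\pi$. Each interior has at most $|V|/2$ vertices. Every outer edge has $h\le R/2$ in the centered certificate.

*Proof.* After the shift, $-1<Y_v\le0$. So $c^+(P)\ge0$ by (2), and $\rho\le0$. An edge inside no member of $\mathcal S$ has $h\le\tau$, hence $c_e^+\ge-2-R\ge-3R$. A set is chosen with probability at most $2z_S/R$, which gives (7). The bound on the interiors follows from centering. ∎

Now let $I$ be flat and $j\ge8$. Put

$$\sigma_1=3R+13R\lceil\log n\rceil,\qquad \sigma_2=2\sigma_1+25R,\qquad D=2\sigma_2+25R .$$

The *search from* $A\subseteq V$ is SEARCH under $c^+$, with root edges of cost $0$ to $A$ and cost $D+1$ to the other vertices. It has $0\le d\le D+1+3R$, so its canonical certificate is $O(D)$-bounded.

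The *$\sigma$-ball* of $A$ is the set of edges of $M$ having an end with $d\le\sigma$. A *giant at $\sigma$* is a blossom of tenacity at most $2\sigma+22R$ whose interior has more than $(1-\gamma)|V|$ vertices and mass more than $(1-\gamma)N$. An edge $vv'$ of $M$ inside a giant satisfies

$$d(v)+d(v')\le2\sigma+25R. \tag{8}$$

The following procedure is used when $A$ has no giant at $\sigma\le\sigma_2$ and its $\sigma$-ball has at least $\gamma|M|$ edges. It uses the algorithm of [3]. That algorithm finds shortest paths in a digraph with $m$ arcs, integer lengths at least $-W$ and no negative circuit, in $O(m\log^8n\log W)$ time with high probability.

**SPLIT$(A,\sigma)$**

Choose $\tau$ uniformly in $[\sigma+10R,\sigma+11R]$. Apply CONTRACT to the canonical certificate of the search from $A$ and to the maximal blossoms of tenacity at most $2\tau$, with $o$ removed. Solve the outer subproblem as follows.

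1. Let $\hat c$ be the outer costs obtained from $c^+$ when the inner paths are measured without tolerance. Let $O$ be the set of outer vertices with $d\le\sigma+8R$. For each free outer edge $uv'$, give the arc $u\to v$ the length $l(u,v)=\hat c_{uv'}-c_{vv'}$.
2. For $v\in O$, compute the least length $\varphi(v)$ of a directed path within $O$ that ends at $v$, where starting at $u$ costs $-c_{uu'}$.
3. Choose $\eta$ uniformly in $[\sigma,\sigma+R]$. Let $X=\{v\in O: d(v)-\varphi(v)\le\eta\}$, and let $X'$ be the set of its mates.
4. Find a certificate without sets for the bipartite graph between $X$ and $X'$, using [3]. Apply REDUCE to the outer vertices not in $X\cup X'$, with the restricted certificate.
5. Let $a$ be the indicator of the edges that join $X$ to a vertex not in $X'$. Add a large constant to $y$ on $X$ and subtract it on $X'$. This gives a certificate when $a$ has a large multiplier. Apply RELEASE to the outer costs plus $t'$.

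**Lemma 5.** Lemma 3 applies to both uses of RELEASE in SPLIT. Every subproblem passed to REDUCE has at most $(1-\gamma)|V|$ vertices or mass at most $(1-\gamma)N$.

*Proof.* The contraction satisfies (7) by (4). Every outer edge $uw$ has tenacity $\hat c_{uw}+d(u)+d(w)>2\tau$. In particular $O$ contains no pair of mates. Directed paths and circuits in $O$ are therefore alternating paths and circuits. The costs $\hat c$ are flat, so $0\le\varphi\le3R$.

Each edge of the $\sigma$-ball thus lies in an interior or has an end in $X$. Together with the absence of a giant, this proves the second claim.

It remains to prove (6) for step 5. We first show that

$$d(u),\ d(u)+l(u,v)\le\sigma+8R\quad\Longrightarrow\quad d(v)\le d(u)+l(u,v). \tag{9}$$

By (P1), once $P_u$ leaves the root and any contracted blossom containing it, it is the lift of an outer path. There are three cases.

- If $P_u$ avoids $vv'$, it extends to $v$.
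- If it passes from $v'$ to $v$, its part after $v$ closes an alternating circuit through $uv'$. This circuit has nonnegative length, and (9) follows.
- If it passes from $v$ to $v'$, then $d(v')\le d(u)+3R$ by flatness. The edge $uv'$ then has tenacity at most $2\sigma+19R<2\tau$, which is impossible.

Fix an outer path $P$. Let $v_1,v_2,\dots$ be the forward ends of its matching edges, and let $\Pi(p)$ be its $\hat c$-length up to $v_p$. Divide the indices into runs, starting a new run whenever $\Pi$ exceeds its value at the start of the current run by more than $R$. There are $O(1+\hat c(P)/R)$ runs. Within a run, $\Pi$ varies by at most $4R$.

In a run, take the first $v_p$ that could belong to $X$. It has $d(v_p)\le\sigma+4R$. By (9), all later forward ends of the run lie in $O$. At each step, $d-\varphi$ rises by at most

$$l(v_r,v_{r+1})+\varphi(v_r)-\varphi(v_{r+1}).$$

These terms are nonnegative and sum to at most $7R$. So the sequence leaves $X$ at most 8 times per run in expectation, counting the step out of the run.

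An edge counted by $a(P)$ is such an exit, either for $P$ or for its reverse. Since $\hat c$ is at most the surcharged outer costs, (6) follows. ∎

## V. AN ALMOST-LINEAR IMPLEMENTATION

We need one more procedure. It receives any conservative integer $c$, surcharges $b$ of mass at most $K^i$, and a certificate for $c+b$. It returns a certificate for $c+T_i$.

**COMPLETE$_i(c,b)$**

Repeat the following $J=O(\log n)$ times, which is enough to make $b\le2$. Put $b^1=\lfloor b/3\rfloor$. Apply REDUCE at rank $(i,i+1,0)$ to the costs $c+b-b^1$ with surcharges $b^1$. Replace $b$ by $b-b^1$ and add the tolerance to $c$.

These subproblems are valid because $b\ge3b^1$. No witness can be returned, by (2) and because $2N<K^{i+1}$.

The tolerances are defined recursively by

$$t(i,j,k)=(\Lambda-k)u_{ij},\qquad T_i=J\,t(i,i+1,0)+2,$$

where $u_{ij}=3K^7$ for $j\le7$, and $u_{ij}=2T_{i-1}+t(i,j-3,0)$ otherwise. They depend only on the rank. The costs given to RELEASE are therefore fixed before its penalty is drawn, as Lemma 3 requires.

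FLAT looks for a split while repeatedly lengthening bottlenecks, in the manner of multiplicative weight methods for flows [11]. It keeps an integer $\mu_e$ for each $e\in M$, and puts $\ell_{uv}=\mu_{uu'}+\mu_{vv'}$ on the free edges. In step 3 below, all searches and distances use $c^++\ell$.

Let $L=K^2(D+1)$. If the search from a single vertex $r$ has a giant at $\sigma_2$, let $\Gamma(r)$ be the interior of the largest one. Otherwise $\Gamma(r)$ is empty. An edge $e\in M$ is *congested for $r$* if the vertices $v\in\Gamma(r)$ with $e\in P_v$ have mass greater than $L$.

**FLAT$(I,\pi)$**

1. Suppose $j\le7$. If a free edge has $c_e<-\kappa-6R$, return the three-edge path through it. Otherwise return the certificate $y_v=c_{vv'}/2$.
2. Replace $c$ by $c+T_{i-1}$. Put $\mu_{vv'}=\lfloor(\beta_v+\beta_{v'})/K^2\rfloor$ and $U=V$.
3. Perform $q$ rounds of the following.
   - (a) Search from each of $q$ random vertices. Call a vertex *remote* if fewer than half of them are within distance $\sigma_2$ of it.
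   - (b) If at least $|V|/100$ vertices are remote, let $A$ be their set and put $\sigma=3R$. While $A$ has a giant at $\sigma$, add $13R$ to $\sigma$ and replace $A$ by a half of it whose $\sigma$-ball has at least $|M|/3$ edges. Go to step 4.
   - (c) Otherwise sample $q$ vertices $r$ that are not remote. If one has no giant at $\sigma_2$, put $A=\{r\}$ and $\sigma=\sigma_2$, and go to step 4.
   - (d) Intersect $U$ with each sampled $\Gamma(r)$. Replace $\mu_e$ by $2\mu_e+1$ if $e$ is congested for some sampled $r$.

   After the last round, go to step 5.
4. Apply SPLIT$(A,\sigma)$ to the costs $c+\ell$ with surcharges $b$. Return the result of COMPLETE$_{i-1}(c+t',\ell)$.
5. Let $\beta^0$ equal $\beta$ outside $U$ and zero on $U$. Put $b^0_{uv}=\min(b_{uv},\beta^0_u+\beta^0_v)$ and $b^1=b-b^0$. Apply REDUCE at rank $(i,j-3,0)$ to the costs $c+b^0$ with surcharges $b^1$, using the canonical certificate of the search from $V$ under $c^+$.
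6. If this returns a certificate, with tolerance $t''$, apply SEARCH to $c+b^0+t''$ with zero root costs. If $d>-\kappa'$ everywhere, apply REDUCE to the costs $c+t''$ with surcharges $b^0$, weights $\beta^0$ and the canonical certificate. Return the result.
7. Otherwise step 5 or 6 has produced a path $P$ with $(c^+-2b^1)(P)\le-\kappa'/2$. Choose a subpath $W$ with
$$b^1(W)\le2\kappa',\qquad (c^+-3b^1)(W)\le-\kappa'/4. \tag{10}$$
   Let $\tilde b$ equal $3b^1$ on $W$ and zero elsewhere, and put $\tilde c=c^+-\tilde b$. Starting from $\pi$, obtain a certificate for $\tilde c$ by COMPLETE$_{i-1}(\tilde c-T_{i-1},\tilde b)$. Apply SEARCH with zero root costs to get the canonical certificate $\tilde\pi$. Return the result of REDUCE$(I,\tilde\pi)$.

A witness found in step 4, or by the last call in step 6 or 7, is returned at once. It is a witness for FLAT. Indeed, those calls use values of $c-b$ that are no smaller, and their certificates are $O(\kappa')$-bounded. For $\tilde\pi$ this holds because $-6\kappa'\le d\le3R$. The increase of $\kappa$ by $K^{j-2}$ therefore covers the term $\rho$.

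**Lemma 6.** With high probability, the steps of FLAT are well defined and its calls to SPLIT and COMPLETE are valid. In step 5, $\beta(U)\ge N/2$. In every round, for $v\in\Gamma(r)$,

$$d(v)\le D,\qquad \sum_{e\in P_v\cap M}(\mu_e+1)\le D+1,\qquad \sum_{x\in P_v}\beta_x\le L. \tag{11}$$

*Proof.* Distance is symmetric. So with high probability a remote vertex has at most $2|V|/3$ vertices within distance $\sigma_2$, and any other vertex has at least $|V|/3$.

In step 3(b), the first ball has at least $|M|/100$ edges. If there is a giant, (8) shows that the next ball has more than $(1-\gamma)|M|$ edges, so a suitable half exists. By (8), a single remote vertex has no giant at any $\sigma\le\sigma_1$. Hence the loop stops, and in both 3(b) and 3(c) SPLIT is applicable.

The first bound in (11) is (8). It implies that $P_v$ begins with the edge $or$. A blossom containing $o$ includes two root edges in its circuits, so its tenacity exceeds $D$. The giant therefore does not contain $o$, and $P_v$ has at least two matching edges. Step 2 added at least 1 to each free edge of a flat subproblem. This gives the second bound. The third follows from the initial choice of $\mu$.

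Multiply the second bound by $\beta_v$ and sum over $v$. The edges congested for one $r$ then satisfy $\sum(\mu_e+1)\le N(D+1)/L=N/K^2$. So $\ell$ has mass at most $2(q^2+1)N/K^2\le K^{i-1}$.

Each of the $q^2$ sampled giants omits mass less than $\gamma N$, so $\beta(U)\ge N/2$.

By (11), $\beta\le L$ on $U$, so $b^1_e\le2L$ on every edge. If $b^1(P)\le2\kappa'$, take $W=P$. Otherwise cut $P$ into subpaths that share their end edges and have $b^1$ between $\kappa'/2$ and $2\kappa'$. Each cut adds at most $3R$ to the total $c^+$-length. So one subpath has $c^+\le2b^1+3R$, and it satisfies (10).

Finally, $\tilde b$ has mass at most $6\kappa'\le K^{i-1}$. The vector $\tilde c-T_{i-1}$ is at least the original $c-2b$, so it is conservative. ∎

The next lemma shows that step 7 makes progress.

**Lemma 7.** With high probability, after $\tilde\pi$ is centered, fewer than $9/10$ of the edges of $M$ have $h\le R$.

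*Proof.* We use two consequences of sampling, which hold with high probability in every round.

- An edge congested for more than a $1/\log n$ fraction of the nonremote vertices is lengthened.
- Each $v\in U$ lies in $\Gamma(r)$ for all but a $1/\log n$ fraction of the nonremote $r$.

These statements do not involve $\tilde\pi$, and we assume them from now on. By (11), an edge is lengthened in only $O(\log n)$ rounds. So for a random round and a random nonremote $r$, any fixed edge is congested with probability $O(1/\log n)$.

In this proof, $Y,z,h$ refer to the centered $\tilde\pi$, which is $O(\kappa')$-bounded. Lengths are measured by $\tilde c$, and the root edge of $P_v$ is omitted. Put $\varepsilon=\kappa'/\log n$, so that $R,D,L=O(\varepsilon)$. By (11) and flatness,

$$\text{every subpath of } P_v,\ v\in\Gamma(r), \text{ has length between } -3L \text{ and } D+6R. \tag{12}$$

Call $v$ *low* if $Y_v\le O(\varepsilon)$. By (2), a path with two low ends has length at least $-O(\varepsilon)$.

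Suppose the lemma is false. On $M$ we have $Y_v+Y_{v'}=c_{vv'}+2h(v,v')\le2h(v,v')$. So at least $45\%$ of the vertices $r$ have $Y_r\le R$.

*Five blocks.* Let $e_p=u_pv_p$, $p=1,2,\dots$, be the matching edges of $W$ in order, with $u_p$ before $v_p$. Let $W[p,p']$ be the subpath from $e_p$ to $e_{p'}$, and let $\Pi(p)$ be the length of $W[1,p]$. The length of $W[p,p']$ is within $3R$ of $\Pi(p')-\Pi(p)$.

Put $g=\kappa'/40$. The sequence $\Pi$ starts at or above $0$, ends at or below $-10g$, and falls by $O(\varepsilon)$ at most in one step. For $s=1,\dots,5$, let the *block* $B_s$ be a minimal subpath on which $\Pi$ passes from at least $-(2s-1)g$ to at most $-2sg$. Take the first such subpath for $s\le3$ and the last for $s\ge4$.

The blocks occur in order, and on $B_s$ the value of $\Pi$ is within $O(\varepsilon)$ of $[-2sg,-(2s-1)g]$. Moreover,

$$\Pi\ge-4g-O(\varepsilon)\ \text{ up to the end of } B_2,\qquad \Pi\le-7g+O(\varepsilon)\ \text{ from the start of } B_4. \tag{13}$$

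Since $c^+(B_s)\ge0$, the vertices of $U$ on each block have mass $\Omega(\kappa')$.

*A low vertex in each block.* Fix a block $B$. Choose independently a uniform round, a uniform nonremote $r$ of that round, and a vertex $v\in B\cap U$ with probability proportional to $\beta_v$.

Suppose $v\in\Gamma(r)$. Consider the sets of $\tilde\pi$ that contain $v$ and $v'$ and have their base edge on $P_v$. Call such a set *local* if its base edge is on $B$ and is not congested for $r$. Let $\Delta$ be the total $z$-value of the others. Put $\Delta=0$ if $v\notin\Gamma(r)$.

The sets containing a fixed $v$ have total value $O(\kappa')$. Those with a congested base edge therefore contribute $O(\varepsilon)$ to $\mathbf E\Delta$.

A set that meets $B$ and has its base edge off $B$ has $\nu_S(B)\ge2$. By (2), such sets have total value $O(\kappa')$. For a fixed round and $r$, an uncongested edge lies on $P_v$ with $v\in\Gamma(r)$ with probability $O(L/\kappa')$. These sets therefore contribute $O(L)$.

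Thus $\mathbf E\Delta=O(\varepsilon)$. By Markov's inequality, some outcome has $Y_r\le R$, $v\in\Gamma(r)$ and $\Delta=O(\varepsilon)$. Fix this outcome.

Let $e$ be the base edge of the largest local set, or $e=vv'$ if there is none. Suppose $P_v$ traverses $e$ from $w$ to $w'$. A set containing both ends of $e$ contains $v$ and $v'$ and is not local. So (2), applied to $P_v$ up to $w'$, and (12) give

$$O(\varepsilon)\ \ge\ -Y_r-Y_{w'}+2\big(h(e)-\Delta\big).$$

Since $Y_w\le2h(e)-Y_{w'}$, the vertex $w$ is low.

Also $w\in\Gamma(r)$. Indeed, a matching edge of $P_v$ outside $\Gamma(r)$ lies on the paths to all vertices of $\Gamma(r)$, by (P1). Such an edge is congested, because $N\ge\kappa'/12$ by (10).

Each block $B_s$ thus has a matching edge $e_{p_s}$ with a low end. This end is reached by a path $Q_s$ that satisfies (12) and starts at a vertex with $Y\le R$.

*The contradiction.* Call $B_s$ an *entry* if its chosen low end is $u_{p_s}$, and an *exit* otherwise. No entry precedes an exit, since the subpath between them would have two low ends and length at most $-g+O(\varepsilon)$. So either $B_3,B_4,B_5$ are entries, or $B_1,B_2,B_3$ are exits. We treat the first case. The second is the same with $W$ reversed and the other half of (13).

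Write $u,v$ for $u_{p_5},v_{p_5}$. Let $r$ be the start of $Q_5$, and put $W'=W[p_4,p_5]$.

Suppose a set $S\ni u,v$ has $\nu_S(Q_5)=\nu_S(W')=0$. Then both paths enter $S$ by its base edge and stay inside. So the base is $v_p$ for some $p\ge p_4$. By (3) and (12), applied to the part of $Q_5$ in $S$, we get $Y_{v_p}\le Y_u+O(\varepsilon)$. Now $W[p_3,p]$ has two low ends. By (13) its length is at most $-g+O(\varepsilon)$, which is impossible.

Hence $\nu_S(Q_5)+\nu_S(W')\ge2$ for every $S\ni u,v$. Adding (2) for the two paths gives

$$\tilde c(Q_5)+\tilde c(W')\ \ge\ -Y_r-Y_{u_{p_4}}+\big(2h(u,v)-Y_u-Y_v\big)\ \ge\ -O(\varepsilon).$$

But $\tilde c(Q_5)\le O(\varepsilon)$ and $\tilde c(W')\le-g+O(\varepsilon)$. This is a contradiction for large $n$. ∎

**Theorem 2.** Given a minimum-cost perfect matching for integer costs of magnitude at most $C$, a Las Vegas algorithm finds an optimal dual solution in expected time (1).

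*Proof.* We follow an execution up to the first failure of an event that was said to have high probability. The execution has polynomial expected length, so a failure is unlikely.

Consider nested calls with the same $i$ and $j$. Neither $|V|$ nor $N$ increases along them. The product $|V|N$ falls by a factor of at least $1-\gamma$ within every three calls:

- for the interiors in REDUCE, by Lemma 4;
- in step 4 of FLAT, by Lemma 5;
- in step 6, by Lemma 6;
- in the calls made by the REDUCE of step 7, by Lemmas 4 and 7.

Hence $k<\Lambda$ throughout. A call to FLAT adds at most $u_{ij}$ to the tolerance of its inner calls, so the stated tolerances are met.

The calls with a given $k$ under one call of rank $(i,j,0)$ have disjoint edge sets. Apart from recursion, each takes expected time $\tilde O(K^7|E|)$, by Lemmas 1 and 3.

This includes finding the congested edges, for which we compute the multiplicities in $\sum_{v\in\Gamma(r)}\beta_vM_v$ top-down. Give each vertex its weight in this sum plus the multiplicities of the higher circuit edges at it. The multiplicity of a circuit edge is then the total weight of every second child, which is found by range sums.

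Let $F(i,j)$ bound the expected time per edge at rank $(i,j,0)$. We have

$$F(i,j)\le\Lambda\big(\tilde O(K^7)+F(i,j-3)+J\,F(i-1,i)\big),$$

where the last two terms are absent for $j\le7$. Let $i$ be least with $K^i\ge n^3$. The recurrence has depth $O(i^2)=O(\log^{2/3}n)$, and each level contributes a polylogarithmic factor. So COMPLETE$_i$ takes expected time $m\,2^{O(\log^{2/3}n\log\log n)}\log C$. The same count gives $T=T_i=n^{o(1)}$.

Each nested call, and each iteration of COMPLETE, multiplies the magnitudes of the numbers by $n^{O(1)}$. So they have $\log C+\log^{O(1)}n$ bits. The random thresholds are compared only with half-integers and need only $O(\log n)$ bits.

Finally we scale. Shift so that $c=0$ on $M$, and let $Q$ be the least power of two above $4mT$. Put $c^{(s)}=\lceil Qc/2^s\rceil$. These vectors are conservative. For some $s=O(\log nC)$ we have $c^{(s)}\ge0$, so zero is a certificate.

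Doubling a certificate for $c^{(s+1)}+T$ gives one for $c^{(s)}+2T+1$. This surcharge has mass at most $n(T+1)\le K^i$. So COMPLETE$_i$ gives a certificate for $c^{(s)}+T$, which we replace by the canonical one for zero root costs. At the end we have a certificate for $c+T/Q$. SEARCH and rounding give one for $c$.

We stop an execution at a constant multiple of its expected time bound. We check its output in $\tilde O(m)$ time, using nearest common ancestors in the laminar family, and repeat if necessary. ∎

## VI. SHORTEST PATH INTERPRETATION

Let $H$ be a connected simple undirected graph with integer lengths $w$. For each vertex $v$, create a matching edge $v_1v_2$ of cost $0$. For each edge $e=uv$, create a matching edge $e_ue_v$ of cost $-w_e$. Join $e_u$ to $u_1,u_2$ and $e_v$ to $v_1,v_2$ by free edges of cost $0$.

An alternating path or circuit uses the two kinds of matching edges in turn, each at most once. So alternating circuits correspond to circuits of $H$, and paths from $s_1$ to $v_2$ correspond to simple paths of $H$ from $s$ to $v$. Lengths are preserved.

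**Theorem 3.** Suppose $H$ has $n$ vertices, $m$ edges, integer lengths of magnitude at most $C$, and no negative circuit. Then the lengths of shortest simple paths from a vertex $s$ to all vertices can be found in expected time (1). Any one of these paths can then be listed in $\tilde O(m)$ time.

*Proof.* The new graph has $O(m)$ edges and conservative costs. Apply Theorem 2. Then apply SEARCH with a root edge of cost zero to $s_1$ and prohibitive costs on the other root edges. The distance to $v$ is $d(v_2)$, and $P_{v_2}$ gives the path. ∎

## VII. POSTOPTIMALITY PROCEDURES

The matching need not be known in advance to be optimal.

**Corollary 1.** Given any perfect matching and integer costs of magnitude at most $C$, we can find a certificate or a negative alternating circuit in expected time (1).

*Proof.* Order the edges of $M$, and let $G_p$ be the subgraph induced by the ends of the first $p$ of them. Test a value of $p$ by $O(\log n)$ time-limited executions of the algorithm of Theorem 2. If $G$ itself receives no certificate, binary search finds $p$ such that $G_p$ receives one and $G_{p+1}$ does not.

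With high probability, $G_{p+1}$ then has a negative circuit through its last matching edge $uu'$. Apply SEARCH to $G_p$ with $u$ as root, supplying missing root edges at a prohibitive cost. Minimizing $d(x)+c_{xu'}-c_{uu'}$ over the edges $xu'$ gives a shortest circuit through $uu'$. If it is not negative, start again. ∎

By Section VI, the same bound holds for finding a negative circuit in an undirected graph with integer lengths, or proving that there is none.

The proof of Lemma 1 converts our certificate into the structured form that the procedures MODDUAL and REOPT of [1] require. Suppose then that only an optimal matching has been retained, and that costs are changed on edges incident with $k$ vertices. A new optimal matching and dual solution can be found in expected time (1) plus $O(km\log n)$.
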